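# On Trading Interaction for Public Unlabeled Data in Locally Private PAC Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Public unlabeled data can substitute for interaction in locally private learning. We determine the rate of this substitution for noiseless halfspaces under the two standard families of structured marginals. Suppose the server has $r$ rounds and polynomially many users, and wants error $\alpha$ in dimension $d\gtrsim\log(1/\alpha)$. For isotropic log-concave marginals, $\tilde\Theta(d\,\alpha^{-4/2^r})$ public examples are necessary and sufficient, so each further round takes a square root of the dependence on $1/\alpha$. Without public data, the optimal number of rounds is $(1+o(1))\log_2\log(1/\alpha)$. If the marginal is only known to have bounded planar densities and light tails, the answer for fixed $r$ is $\tilde\Theta(d\,\alpha^{-2^r/(2^r-1)})$, and doing without public data takes $\Omega(\log(1/\alpha)/\log\log(1/\alpha))$ rounds. Our algorithms run in polynomial time. Our lower bounds hold for arbitrary randomizers and improper learners, and hence also for statistical query algorithms.

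## 1 Introduction

Differential privacy (Dwork et al., 2006) limits what an analysis can reveal about one person. In its local version (LDP), users randomize their own records, so the server need not be trusted. A round of communication with a large population is slow, which makes the number of rounds a basic cost of an LDP protocol.

Kasiviswanathan et al. (2011) began the study of PAC learning in this model. Halfspaces can be learned from polynomially many users if interaction is unlimited. In one round, exponentially many users are needed (Daniely and Feldman, 2019), even under a margin assumption (Dagan and Feldman, 2020). Daniely and Feldman showed that public unlabeled examples remove this obstacle in the margin case. Su, Xu and Wang (2022) proposed replacing the margin by mild conditions on the marginal, such as the anti-concentration conditions that log-concave distributions satisfy. They used $O(d/\alpha^4)$ public examples and asked how far this number can be reduced.

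Two issues remain. First, the hard distributions in the known lower bounds do not satisfy these conditions. It was therefore unclear whether structured marginals call for public data at all. Second, those bounds concern a single round, and Dagan and Feldman asked whether a few rounds might suffice for linear classification. We address both issues by finding the amount of public data needed for every number of rounds. Our contributions are the following.

1. For well-behaved marginals (Definition 1), we give an efficient $r$-round learner that uses $\tilde O(d\,\alpha^{-2^r/(2^r-1)})$ public examples (Theorem 1).

2. For isotropic log-concave marginals, we reduce this to $\tilde O(d\,\alpha^{-4/2^r})$. With $\log_2\log(1/\alpha)+O(1)$ rounds, no public data is needed (Theorem 2). Earlier statistical query algorithms for this class use at least order $\log(1/\alpha)$ adaptive stages.

3. We prove that both exponents are optimal for every $r$, and that the leading term $\log_2\log(1/\alpha)$ is optimal (Theorem 3). The main step is a log-concave distribution whose labeled examples give up only one new direction per round.

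Proofs of the lemmas are in the Appendix.

## 2 Related Work

| Source | Assumption | Rounds | Public examples | Lower bound on public data |
|---|---|---|---|---|
| Daniely and Feldman (2019) | margin $\gamma$ | 1 | $\mathrm{poly}(1/(\gamma\alpha))$ | none |
| Dagan and Feldman (2020) | margin $\gamma$ | 1 | – | some is needed |
| Su et al. (2022), as stated | anti- and anti-anti-concentration | 1 | $O(d/\alpha^4)$ | none |
| Su et al. (2022), as stated | mixture model | 1 | $\tilde O(d/\alpha^2)$ | none |
| **This paper** | well-behaved | $r$ | $\tilde O(d\,\alpha^{-2^r/(2^r-1)})$ | matching |
| **This paper** | log-concave | $r$ | $\tilde O(d\,\alpha^{-4/2^r})$ | matching |

*Table 1: Public data for learning halfspaces from polynomially many users. For $r=1,2,3,4$ the exponents of $1/\alpha$ in the last two rows are $2,\frac43,\frac87,\frac{16}{15}$ and $2,1,\frac12,\frac14$.*

Our setting comes from Su et al. (2022), but we do not use their theorems. The private sample size that they state under anti-concentration is independent of $\alpha$, which cannot be correct. Two halfspaces at distance $3\alpha$ under a fixed marginal take $\Omega(1/\alpha)$ labeled examples to tell apart. Their proof treats a classifier of small average error as a Massart oracle, whereas a Massart oracle needs small error probability at every point.

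Wang et al. (2021) use public data for generalized linear models in one round. Edmonds et al. (2022) characterize one-round agnostic learning. *Learning with Erasures* (2027) shows an exponential benefit from clean unlabeled data in a related model. Racca et al. (2026) treat structured marginals under central privacy. The log-concave learners of Balcan and Long (2013) and Balcan and Feldman (2013) gain a constant factor in accuracy per stage.

Several of our tools have precedents.

- Algorithm 1 splits the loss into a label-free part and a linear part, as Daniely and Feldman (2019) do. It uses the perceptron loss on a restricted domain, as in Ji et al. (2022), and a gradient correction, as in Shamir et al. (2014) and Jordan et al. (2019).
- Smoothed Newton steps for nonsmooth losses are known under smoothness assumptions on the density (Chen et al., 2019). We show that log-concavity alone supplies the regularity, with constants independent of $d$.
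- The lower bound hides directions by moment matching (Diakonikolas et al., 2017; Dagan and Feldman, 2020) and reveals them one at a time, in the spirit of Nemirovski (1994). Doubly logarithmic lower bounds are known for second-order oracles (Arjevani et al., 2019). Those oracles give only local information, whereas a randomizer may be any function of an example.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\log$ for the natural logarithm, $\mathcal N$ for standard Gaussian measure and $\varphi$ for its density on $\mathbb R$. Let $f_w(x)=\operatorname{sign}\langle w,x\rangle$, with $\operatorname{sign}0=0$. The positive constants $c,C$ may change from line to line. They depend only on the parameter $U$ below where it appears, and are universal otherwise. The notation $\tilde O$ hides powers of $\log(d/(\alpha\beta))$. Throughout, $d\ge3$, $\alpha\le1/10$, $\beta\le 1/3$ and $\epsilon\le1$.

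### 3.1 PAC Learning Halfspaces

An example is $(x,y)$, where $x\sim\mathcal P_x$ and $y=f_{w^*}(x)$. Both the marginal $\mathcal P_x$ and the unit vector $w^*$ are unknown. The error of a classifier $h$ is $\Pr[h(x)\ne y]$. A distribution is isotropic if it has mean zero and identity covariance.

**Definition 1 (Well-behaved marginal).** An isotropic distribution is *$U$-well-behaved* if:

- each two-dimensional projection has a density that is at most $U$ everywhere and at least $1/U$ on the centered disc of radius $1/U$;
- $\Pr[|\langle u,x\rangle|>t]\le Ue^{-t/U}$ for all unit $u$ and all $t>0$.

The first item is the anti-concentration and anti-anti-concentration condition of Diakonikolas et al. (2020) and Su et al. (2022). The tail bound replaces the latter's assumption $\|x\|=O(1)$, which isotropy rules out in high dimension.

Integrating over the planar double wedge on which two halfspaces disagree gives, for unit $v,w$ and $R\ge1$,

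$$\Pr[f_v\ne f_w]\le CR^2\|v-w\|+Ce^{-R/C},\qquad \mathbb E\big[|\langle v,x\rangle|\mathbf 1\{f_v\ne f_w\}\big]\ge c\|v-w\|^2. \tag{1}$$

If $\mathcal P_x$ is isotropic and log-concave, each projection of dimension at most three has a log-concave density $p$ with

$$p(z)\le Ce^{-\|z\|/C}\ \text{ for all }z,\qquad p(z)\ge c\ \text{ for }\|z\|\le c \tag{2}$$

(Lovász and Vempala, 2007; Klivans et al., 2009). Such a marginal is therefore well-behaved for a universal $U$, and it satisfies $\Pr[f_v\ne f_w]\le C\|v-w\|$.

### 3.2 Differential Privacy

**Definition 2.** A randomizer $\mathcal R$ is *$(\epsilon,\delta)$-LDP* if $\Pr[\mathcal R(z)\in E]\le e^\epsilon\Pr[\mathcal R(z')\in E]+\delta$ for all inputs $z,z'$ and events $E$.

**Our model.** Each of $n$ users holds one independent labeled example. The server holds $m$ further independent draws from $\mathcal P_x$. In each of $r$ rounds, it assigns $(\epsilon,\delta)$-LDP randomizers to any subset of the users and receives their outputs.

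The first round is chosen without looking at the public sample, as in the protocols of Daniely and Feldman and of Su et al. Later rounds and the output may depend on everything seen so far. We call a protocol *public-first* if its first round may also depend on the public sample.

**Definition 3.** Such a protocol is an *$r$-round learner* for a family of marginals, with sample complexity $(n,m)$, if for each marginal in the family and each $w^*$ it outputs a classifier of error at most $\alpha$ with probability at least $1-\beta$.

In our algorithms $\delta=0$ and each user speaks once. Our lower bounds allow every user to speak in every round, with a fresh privacy budget each time. We write
$$\mu=\frac d{d+m}.$$

We use one standard primitive. Suppose $N$ functions of $(x,y)$ each have tails bounded by $Ce^{-\sqrt t/C}$. Split the users into $N$ groups. Each user clips her group's function at $C\log^2(2/\zeta)$ and adds Laplace noise. With probability $1-\beta$, this estimates all $N$ means to within $\zeta$, in one round, from $N\epsilon^{-2}\zeta^{-2}\,\mathrm{polylog}(N/(\zeta\beta))$ users. It applies to coordinates of $x$ and products of two coordinates, each multiplied by any bounded function.

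## 4 LDP Algorithm via a Corrected Surrogate Loss

Let $G(v)=\mathbb E[f_v(x)x]$. We write $\hat{\mathbb E}$ and $\hat G$ for the corresponding averages over the public sample. The convex function

$$\Psi(v)=\mathbb E|\langle v,x\rangle|-\langle v,\mathbb E[yx]\rangle=2\,\mathbb E\big[|\langle v,x\rangle|\mathbf 1\{f_v\ne f_{w^*}\}\big]$$

vanishes on the ray through $w^*$ and has gradient $G(v)-G(w^*)$.

Each round of the algorithm has two parts. The users first supply the gradient of $\Psi$ at the current hypothesis. The public sample then estimates how the gradient changes nearby. That change involves only a thin wedge, so its variance falls as the hypothesis improves.

> **Algorithm 1: Corrected surrogate loss**
>
> Set $w_0=0$ and $\zeta=c\mu^{1-2^{-r}}$. For $j=1,\dots,r$:
>
> 1. From fresh users, obtain $\hat g_j$ within distance $\zeta$ of $\mathbb E[(y-f_{w_{j-1}}(x))x]$.
> 2. If $j=1$, set $e=\hat g_1/\|\hat g_1\|$ and $A=\{v:\langle v,e\rangle=1,\ \|v\|\le C\}$.
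> 3. Find $v_j\in A$ that minimizes $\hat\Psi_j(v)=\hat{\mathbb E}|\langle v,x\rangle|-\langle v,\hat G(w_{j-1})+\hat g_j\rangle$ to within $\zeta^2$.
> 4. Set $w_j=v_j/\|v_j\|$.
>
> Return $f_{w_r}$.

**Theorem 1.** *For every $U$ and $r\ge1$, there is a polynomial-time $r$-round learner for $U$-well-behaved marginals with*
$$m=\tilde O\big(d\,\alpha^{-2^r/(2^r-1)}\big),\qquad n=\tilde O\big(d^2/(\epsilon^2\alpha^2)\big).$$

### 4.1 Proof of Theorem 1

We need two lemmas. The first is uniform over hypotheses, so one public sample serves all rounds. The second measures the progress of a round.

**Lemma 1.** *Let $m\ge d$ and $\Lambda=C\log^3(m/\beta)$. With probability at least $1-\beta/2$, all unit vectors $v,w$ satisfy*
$$\|(\hat G-G)(v)-(\hat G-G)(w)\|\le\Lambda\big(\sqrt{\mu\|v-w\|}+\mu\big).$$

**Lemma 2.** *Let $D_j=\|w_j-w^*\|$. If the event of Lemma 1 holds and all private estimates have the stated accuracy, then $D_j\le C\Lambda^2(\sqrt{\mu D_{j-1}}+\mu+\zeta)$.*

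**Proof of Theorem 1.** We may assume $r\le\lceil\log_2\log(1/\alpha)\rceil+1$, since further rounds change the claimed bound only by a constant factor. Starting from $D_0=1$, Lemma 2 and induction give

$$D_j\le(3C\Lambda^2)^2\mu^{1-2^{-j}}. \tag{3}$$

By (1) with $R=C\log(1/\alpha)$, the error is at most $C\log^2(1/\alpha)D_r+\alpha/2$. This is at most $\alpha$ for the stated $m$. For that $m$ we have $1/\zeta=\tilde O(1/\alpha)$. Each round estimates $d$ coordinates to accuracy $\zeta/\sqrt d$, which gives the stated $n$. ∎

## 5 LDP Algorithm via Newton's Method

The bound in Theorem 1 never falls below $d/\alpha$. Log-concavity allows much more. A log-concave density can have corners and jumps, but the Hessian of $\Psi$ still varies regularly. After a warm start, the users can therefore supply Newton steps with no help from public data.

> **Algorithm 2: Private Newton iteration**
>
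> Let $C_1$ be a large constant and $\eta_j=\alpha^{2^{j-r}}/C_1$. Use one round of Algorithm 1 to find a unit vector $w_1$ with $\|w_1-w^*\|\le\eta_1$.
>
> For $j=1,\dots,r-1$, with $w=w_j$, $\eta=\eta_j$ and $\Pi=I-ww^\top$:
>
> 1. In one round, obtain an estimate $\hat g\in w^\perp$ of $g=\mathbb E[(y-f_w(x))\Pi x]$ to within $\eta^2$.
> 2. In the same round, obtain an estimate $\hat H$ of $H_\eta=\eta^{-1}\mathbb E[\Pi xx^\top\Pi\,\mathbf 1\{|\langle w,x\rangle|\le\eta\}]$ to within $\eta$, as an operator on $w^\perp$.
> 3. Let $w_{j+1}$ be the normalization of $w+\hat H^{-1}\hat g$.
>
> Return $f_{w_r}$.

**Theorem 2.** *For every $r\ge1$, there is a polynomial-time $r$-round learner for isotropic log-concave marginals with*
$$m=\tilde O\big(d\,\alpha^{-4/2^r}\big),\qquad n=\tilde O\big(d^4/(\epsilon^2\alpha^2)\big).$$
*If $r\ge\log_2\log(1/\alpha)+C$, then $m=0$ suffices.*

### 5.1 Proof of Theorem 2

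The first lemma gives quadratic convergence. The second gives a warm start without public data. Both assume an isotropic log-concave marginal.

**Lemma 3.** *If $C_1$ is large enough and $\|w_j-w^*\|\le\eta\le1/C_1$, then steps 1–3 give $\|w_{j+1}-w^*\|\le C_1\eta^2$.*

**Lemma 4.** *For each constant $c_0>0$, a unit vector within $c_0$ of $w^*$ can be found with probability $1-\beta/2$ in $O(1)$ rounds, using $\tilde O(d^2/\epsilon^2)$ users and no public data.*

**Proof of Theorem 2.** By (3), one round of Algorithm 1 reaches distance $\eta_1$ with $m=\tilde O(d/\eta_1^2)=\tilde O(d\alpha^{-4/2^r})$. Since $\eta_{j+1}=C_1\eta_j^2$, Lemma 3 gives $\|w_r-w^*\|\le\alpha/C_1$. For large $C_1$, the error is then at most $\alpha$.

A Newton round needs $O(d^2)$ means, each to accuracy $\eta^2/d$, and $\eta\ge\sqrt\alpha/C_1$. This gives the bound on $n$ when $r\le\log_2\log(1/\alpha)+C$.

For larger $r$, run the algorithm with $r'=\lceil\log_2\log(1/\alpha)\rceil+1$ in place of $r$. Then $\eta_1\ge1/(3C_1)$, so Lemma 4 can replace the first round. ∎

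## 6 Lower Bounds via Nested Moment Matching

We now show that neither algorithm can be improved by more than logarithmic factors in its use of public data.

**Theorem 3.** *There is a universal constant $C$ with the following property. Consider an $r$-round learner with sample complexity $(n,m)$, with $\beta=1/3$ and $\delta\le1/(100nr)$. Let $\lambda=\log(n/\alpha)$ and suppose $d\ge C\lambda$.*

*(a) If it learns under all isotropic log-concave marginals, then*
$$m+d\ \ge\ d\,\alpha^{-4/2^r}\,\lambda^{-C}.$$

*(b) If it learns under all $50$-well-behaved marginals, then, even if it is public-first,*
$$m+d\ \ge\ d\,\alpha^{-2^r/(2^r-1)}\,\lambda^{-Cr}.$$

Solving these inequalities for $r$ gives the following.

**Corollary 1.** *Let $\log^2(1/\alpha)\le d\le\mathrm{poly}(1/\alpha)$ and $n\le\mathrm{poly}(d/\alpha)$, and let $\alpha\to0$.*

- *For log-concave marginals and $m\le d$, at least $\log_2\log(1/\alpha)-O(\log\log\log(1/\alpha))$ rounds are needed.*
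- *For well-behaved marginals and $m\le d\alpha^{-0.99}$, the number of rounds must be $\Omega(\log(1/\alpha)/\log\log(1/\alpha))$.*

**Remark 1.** An $r$-round algorithm making $N$ statistical queries of tolerance $\tau$ can be simulated in $r$ rounds with $O(N\tau^{-2}\log(2N))$ users at $\epsilon=1$. The algorithms above use only statistical queries. Theorem 2 and Corollary 1 thus also determine, to leading order, the adaptivity needed to learn noiseless log-concave halfspaces from statistical queries.

The hard target is proportional to $v_1+\theta_1v_2+\dots+\theta_rv_{r+1}$, for a random orthonormal frame and rapidly decreasing $\theta_j$. The marginal is built from two ingredients.

(1) Adding the term $\theta_jv_{j+1}$ moves a sliver of mass from one label to the other. We offset this by small smooth ripples in the density on both sides of the boundary. For each label, the ripples restore all low moments along $v_j$. A server that does not yet know $v_j$ then cannot see $v_{j+1}$.

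(2) Ripples at small scales have large second derivatives and would destroy log-concavity. So each level also places a sharp concave ridge where the next level will lie. The curvature of this ridge pays for the next ripples and the next ridge. This is what allows $\theta_{j+1}\approx\theta_j^2$.

### 6.1 Proof of Theorem 3

Let $k$ be a sufficiently large integer, let $r\le k$, and let $M=k^{C_*}$ for a large universal $C_*$. For $j\le r$, choose a tilt $\rho_j\in(0,1/M]$ and a ridge strength $a_j\in[0,1/M]$. Put

$$\theta_j=\rho_1\cdots\rho_j,\quad\theta_0=1,\quad B=[-k,k]^{r+1},\quad\kappa=e^{-k^2/10},\quad S=\sum_{j=2}^r\theta_{j-1}(a_j+\rho_j)^2.$$

In this section and its proofs, densities are taken with respect to $\mathcal N$, times counting measure when there is a label.

**Lemma 5 (Hard distribution).** *There is a probability density $F$ on $\mathbb R^{r+1}$ with the following properties, where $p(z,y)=F(z)\mathbf 1\{y\sum_{j=1}^{r+1}\theta_{j-1}z_j>0\}$.*

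1. *The distribution $F\,d\mathcal N$ is isotropic. Also $1/2\le F\le2$ on $B$, and $F=0$ outside $B$.*

2. *For $j\le r$, there are probability densities $p_j(z_1,\dots,z_j,y)$ and functions $\Delta_j(z,y)$ with $|\Delta_j|\le2$ and*
$$\Big\|p-p_j-\sum_{i=j}^r\Delta_i\Big\|_1\le\kappa.$$
*For any fixed values of its other arguments, $\Delta_j$ is orthogonal to all polynomials in $z_j$ of degree less than $k$.*

3. *There is a density $F_0$, depending only on $z_1$, with $\chi^2(F\|F_0)\le M(\rho_1^2+S)+\kappa$. Moreover, $\chi^2(F\|1)\le M((a_1+\rho_1)^2+S)+\kappa$.*

4. *If $M(a_{j+1}+\rho_{j+1})\le a_j\rho_j$ for all $j<r$, then $F\,d\mathcal N$ is log-concave.*

For an orthonormal frame $V=(v_1,\dots,v_{r+1})$ in $\mathbb R^d$, let $\mathcal P_V$ have density $p(V^\top x,y)$. Its labels are those of the halfspace with normal $w_V=\sum_j\theta_{j-1}v_j$. Its marginal is isotropic, and is log-concave under the condition in item 4.

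This marginal is always $50$-well-behaved. The upper bounds follow from $F\le2$. For the lower bound, condition a standard Gaussian $x$ on any planar projection of norm at most $1$. Then $V^\top x\in B$ with probability at least $1/2$. So the projected Lebesgue density at that point is at least $e^{-1/2}/(8\pi)>1/50$.

**Lemma 6 (One direction per round).** *Let $C_0$ be a large constant, $r\le\lambda$, $k=\lceil C_0\lambda\rceil$ and $d\ge C_0k$. Suppose an $r$-round protocol with $\delta\le1/(100nr)$ achieves error $\alpha$ with probability $2/3$ on every $\mathcal P_V$. If $m\chi^2(F\|F_0)\le d/1000$, then $\alpha>\theta_r/40$. If $m\chi^2(F\|1)\le d/1000$, the same conclusion holds for public-first protocols.*

**Proof of Theorem 3.** Both claims are trivial if $r>\log(1/\alpha)$ or $m\ge d/\alpha^2$, so assume otherwise. Take $k=\lceil C_0\lambda\rceil$. Then $m\kappa\le d/2000$ and $M\le\lambda^{O(1)}$.

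(a) Choose
$$\rho_1=\frac{\sqrt\mu}M,\qquad a_1=\frac1M,\qquad a_{j+1}=\rho_{j+1}=\frac{a_j\rho_j}{2M}.$$
The marginal is log-concave by item 4. We have $\rho_1^2+S\le r\mu/M^2$ and $m\mu\le d$, so
$$m\chi^2(F\|F_0)\le rd/M+m\kappa\le d/1000.$$
For $j\ge2$ the recursion gives $\rho_j/(2M)=(\rho_1/(4M^3))^{2^{j-2}}$. Lemma 6 therefore yields
$$40\alpha>\theta_r\ge\Big(\frac{\sqrt\mu}{4M^4}\Big)^{2^{r-1}}.$$
Raising both sides to the power $4/2^r$ proves (a).

(b) Choose $a_j=0$ and $\rho_j=\mu^{2^{-j}}/M$. Then $\theta_{j-1}\rho_j^2\le\mu/M^2$ for every $j$, so $m\chi^2(F\|1)\le d/1000$. Lemma 6 gives $40\alpha>M^{-r}\mu^{1-2^{-r}}$, which proves (b). ∎

**Remark 2.** For public-first learners under log-concave marginals, take $a_1=\rho_1$ in the proof of (a). Then $m\chi^2(F\|1)\le d/1000$ and $\theta_r\ge(\rho_1/2M)^{2^r-1}$. Hence $m+d\ge d\,\alpha^{-2/(2^r-1)}\lambda^{-C}$. In terms of the exponent, early access to the public sample is worth less than one round.

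## 7 Conclusion

We determined, up to logarithmic factors, how many public unlabeled examples a locally private halfspace learner needs for any fixed number of rounds. Log-concave and well-behaved marginals cost the same in one round and separate from the second round on. Without public data, the first family needs about $\log_2\log(1/\alpha)$ rounds, while the second needs nearly $\log(1/\alpha)$ or more.

Two questions remain open. One is the exact exponent for public-first log-concave learners when $r\ge2$, which lies between $2/(2^r-1)$ and $4/2^r$. The other is the best dependence on $d$ of the private sample size in Theorem 2.

## References

- Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Programming*, 2019.
- M.-F. Balcan, V. Feldman. Statistical active learning algorithms. *NIPS*, 2013.
- M.-F. Balcan, P. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.
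- K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.*, 1988.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
- S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.
- X. Chen, W. Liu, Y. Zhang. Quantile regression under memory constraint. *Ann. Statist.*, 2019.
- Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- A. Daniely, V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.
- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning halfspaces with Massart noise under structured distributions. *COLT*, 2020.
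- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- A. Edmonds, A. Nikolov, T. Pitassi. Learning versus refutation in noninteractive local differential privacy. arXiv:2210.15439, 2022.
- Z. Ji, K. Ahn, P. Awasthi, S. Kale, S. Karp. Agnostic learnability of halfspaces via logistic loss. arXiv:2201.13419, 2022.
- M. Jordan, J. Lee, Y. Yang. Communication-efficient distributed statistical inference. *JASA*, 2019.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.
- A. Klivans, P. Long, A. Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. *RANDOM*, 2009.
- *Learning with Erasures*. arXiv:2612.39885, 2027.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
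- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- G. Racca, A. Sanyal, V. Singhal. Privacy for free in efficient agnostic halfspace learning. arXiv:2611.05208, 2026.
- O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
- J. Su, J. Xu, D. Wang. On PAC learning halfspaces in non-interactive local privacy model with public unlabeled data. *ACML*, 2022.
- D. Wang, H. Zhang, M. Gaboardi, J. Xu. Estimating smooth GLM in non-interactive local differential privacy model with public unlabeled data. *ALT*, 2021.

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 1

Let $\mathcal U$ be a $1/2$-net of the unit sphere, of size at most $5^d$. Up to a factor of $2$, it suffices to bound $(\hat{\mathbb E}-\mathbb E)[(f_v-f_w)\langle u,x\rangle]$ for $u\in\mathcal U$. Put $R=C\log m$. We split $\langle u,x\rangle$ into its clipping to $[-R,R]$ and a remainder of absolute value $Z_u=(|\langle u,x\rangle|-R)_+$.

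The tail condition gives $\mathbb E e^{Z_u/(2U)}\le1+1/m$, and so $\mathbb EZ_u\le C/m$. A Chernoff bound and a union bound show that, with probability $1-\beta/4$,
$$\hat{\mathbb E}Z_u\le C(d+\log(1/\beta))/m\qquad\text{for all }u\in\mathcal U.$$

For the clipped part, consider the sets
$$\{x:f_v(x)=\sigma,\ f_w(x)=\sigma',\ \pm\langle u,x\rangle>t\},\qquad\sigma\ne\sigma'.$$
They form a class of VC dimension $O(d)$. The relative deviation inequality (Boucheron et al., 2005, Section 5.1) states that, with probability $1-\beta/4$, every set $E$ in such a class satisfies
$$|\hat\Pr(E)-\Pr(E)|\le\sqrt{\iota\Pr(E)}+\iota,\qquad\iota=C(d\log m+\log(1/\beta))/m.$$
By (1), $\Pr(E)\le CR^2\|v-w\|+1/m$. Integrating over $t\in[0,R]$ bounds the clipped part by $CR\big(R\sqrt{\iota\|v-w\|}+\iota\big)$. Since $\iota\le C\mu\log(m/\beta)$, the lemma follows. ∎

### A.2 Proof of Lemma 2

We have $\langle w^*,\mathbb E[yx]\rangle=\mathbb E|\langle w^*,x\rangle|\ge c$, and isotropy gives $\|\mathbb E[yx]\|\le1$. Since $\zeta$ is below a small constant, $\langle w^*,e\rangle\ge c$. Thus $v^*=w^*/\langle w^*,e\rangle$ lies in $A$.

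On $A$, normalization is $1$-Lipschitz, and its inverse $w\mapsto w/\langle w,e\rangle$ is $C$-Lipschitz. Put $D=\|v_j-v^*\|$, so that $D_j\le D\le CD_j$. By (1) and the choice of $v_j$,
$$cD^2\le\Psi(v_j)-\Psi(v^*)\le(\Psi-\hat\Psi_j)(v_j)-(\Psi-\hat\Psi_j)(v^*)+\zeta^2.$$

At almost every point $v$ of the segment from $v^*$ to $v_j$, the derivative of $\hat\Psi_j-\Psi$ along the segment is the inner product of $v_j-v^*$ with
$$(\hat G-G)(v)-(\hat G-G)(w_{j-1})-\big(\hat g_j-G(w^*)+G(w_{j-1})\big).$$
The normalization of $v$ is within $D+D_{j-1}$ of $w_{j-1}$. By Lemma 1, the displayed vector has norm at most
$$\Lambda\big(\sqrt{\mu(D+D_{j-1})}+\mu\big)+\zeta.$$
For $j=1$, where $w_0=0$ and $D_0=1$, this bound follows by applying Lemma 1 to $\pm v/\|v\|$, because $\hat G-G$ is odd. Hence
$$cD^2\le D\Big(\Lambda\sqrt{\mu(D+D_{j-1})}+\Lambda\mu+\zeta\Big)+\zeta^2.$$
Solving for $D$ proves the lemma. ∎

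### A.3 Proof of Lemma 3

**The Hessian.** Fix a unit vector $u\perp w$, and let $p$ be the log-concave density of $(\langle w,x\rangle,\langle u,x\rangle)$. Then
$$u^\top H_\eta u=\frac1\eta\int_{-\eta}^\eta(m_++m_-)(s)\,ds,\qquad m_\pm(s)=\int_0^\infty t^2p(s,\pm t)\,dt.$$
Marginals of log-concave functions are log-concave, so each $m_\pm$ is log-concave. By (2), each lies between two positive constants on a fixed interval around $0$. It is therefore $C$-Lipschitz on the middle half of that interval. Consequently $H=\lim_{\eta\to0}H_\eta$ exists, and on $w^\perp$,
$$cI\preceq H\preceq CI,\qquad\|H_\eta-H\|\le C\eta. \tag{4}$$

**The gradient.** Write $w^*$ as a positive multiple of $w+\sigma_0e$, where $e\perp w$ is a unit vector and $0\le\sigma_0\le2\eta$. Fix a unit vector $u\perp w$. Project onto a three-dimensional subspace containing $w,e,u$. Use coordinates $(s,\xi)\in\mathbb R\times\mathbb R^2$ with $s=\langle w,x\rangle$, and let $p$ now denote the density of this projection. Then
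$$\langle u,g\rangle=2\int\langle u,\xi\rangle\int_{-\sigma_0\langle e,\xi\rangle}^0p(s,\xi)\,ds\,d\xi=\int_0^{\sigma_0}J(\sigma)\,d\sigma,$$
where
$$J(\sigma)=2\int\langle u,\xi\rangle\langle e,\xi\rangle\,p(-\sigma\langle e,\xi\rangle,\xi)\,d\xi.$$
By polarization, $J(0)=u^\top He$.

We use a theorem of Ball (1988); see Brazitikos et al. (2014, Section 2.5) for the version without symmetry. It states that, for a log-concave density with $p(0)>0$, the positively homogeneous function
$$N(v)=\Big(\int_0^\infty t^3p(tv)\,dt\Big)^{-1/4}$$
is convex. By (2), $c\|v\|\le N(v)\le C\|v\|$. Being subadditive, $N$ is thus $C$-Lipschitz. In polar coordinates,
$$J(\sigma)=2\int_{\mathbb S^1}\langle u,\omega\rangle\langle e,\omega\rangle\,N(-\sigma\langle e,\omega\rangle,\omega)^{-4}\,d\omega.$$
The argument of $N$ has norm at least $1$, so $|J(\sigma)-J(0)|\le C\sigma$. Since $u$ was arbitrary,
$$\|g-\sigma_0He\|\le C\eta^2. \tag{5}$$

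**The step.** For small $\eta$, (4) gives $\|\hat H-H\|\le C\eta$ and $\|\hat H^{-1}\|\le C$. With (5),
$$\|\hat H^{-1}\hat g-\sigma_0e\|\le C\big(\|\hat g-\sigma_0He\|+\sigma_0\|H-\hat H\|\big)\le C\eta^2.$$
Both $w+\hat H^{-1}\hat g$ and $w+\sigma_0e$ have norm at least $1$, so normalizing them does not increase their distance. ∎

### A.4 Proof of Lemma 4

This is a perceptron argument. As in A.2, a constant-accuracy estimate of $\mathbb E[yx]$ gives a unit vector $w$ with $\langle w,w^*\rangle>0$. For any such $w$, put
$$D=\|w-w^*\|,\qquad b=G(w^*)-G(w),\qquad g=(I-ww^\top)b.$$

By (1), $\langle b,w^*\rangle\ge cD^2$ and $\langle b,w\rangle\le0$. Hence $\langle g,w^*\rangle\ge cD^2$. For any unit $u$, integrating the three-dimensional bound (2) over the disagreement wedge gives $|\langle b,u\rangle|\le CD$. So $\|g\|\le CD$.

For a small constant $s>0$, it follows that
$$\|w+sg-w^*\|^2=D^2-2s\langle g,w^*\rangle+s^2\|g\|^2\le(1-c)D^2.$$
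Replace $g$ by an estimate in $w^\perp$ of accuracy $\zeta$, and normalize. The new distance is at most $(1-c')D+\zeta$ for a constant $c'>0$. If $\zeta$ is a small enough constant, the distance stays below $\sqrt2$ and falls below $c_0$ within $O(1)$ rounds. ∎

### A.5 Proof of Lemma 5

The exponents $C$ below do not depend on $C_*$, which is chosen last.

**Step 1: an extrapolation kernel.** Let $s_0=1/(2k^3)$. We construct a twice continuously differentiable function $K$, supported in $[s_0,1/k]$, such that
$$|K|,|K'|,|K''|\le k^C,\qquad\int K(u)Q(u)\,du=Q(0)\quad\text{whenever }\deg Q<k. \tag{6}$$

Work on $[0,1]$ with the weight $\omega(s)=s^3(1-s)^3$. For $\deg Q<k$, Markov's inequality states that $\|Q'\|_\infty\le2k^2\|Q\|_\infty$. It has two consequences:

- By Taylor expansion at $0$, $|Q(-k^{-2})|\le e^2\|Q\|_\infty$.
- We have $|Q|\ge\|Q\|_\infty/2$ on an interval of length $1/(4k^2)$, so $\int\omega Q^2\ge ck^{-8}\|Q\|_\infty^2$.

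Let $Q_0$ be the polynomial of degree less than $k$ with $\int\omega Q_0Q=Q(-k^{-2})$ for all such $Q$. Taking $Q=Q_0$ gives $\|Q_0\|_\infty\le Ck^8$, and Markov's inequality bounds its derivatives. Extend $\omega Q_0$ by zero and change variables to $u=(s+k^{-2})/(2k)$. This gives (6).

Write $K_y(u)=K(yu)$ for $y=\pm1$. Both kernels satisfy the identity in (6).

**Step 2: one level.** Fix $0<\rho\le1/M$ and $0\le a\le1/M$, so that $k\rho\le s_0/4$. Let $\vartheta:\mathbb R\to[0,1]$ be a fixed smooth function, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Define the ridge
$$T(u)=-\vartheta(ku)\sqrt{u^2+(2k\rho)^2}.$$
Differentiating gives
$$|T|,|T'|\le C,\qquad T''(u)\le-\frac{\mathbf 1\{|u|\le2k\rho\}}{6k\rho}+Ck\,\mathbf 1\{|u|\le1/k\}. \tag{7}$$

For $t\in\mathbb R$ and $|b|\le k$, set
$$D_y(u)=\varphi(u-t)\Big[(1+aT(u))\mathbf 1\{y(u+\rho b)>0\}-\mathbf 1\{yu>0\}\Big],$$
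$$\psi(t,u,b)=-\frac{(K_1*D_1)(u)+(K_{-1}*D_{-1})(u)}{\varphi(u-t)},\qquad g(t,u,b)=aT(u)+\psi(t,u,b).$$

The function $D_y$ is supported where $-k\rho\le yu\le1/k$. Hence $K_y*D_y$ is supported where $3s_0/4\le yu\le2/k$, and there $y(u+\rho b)>0$. It follows that
$$\varphi(u-t)\Big[(1+g)\mathbf 1\{y(u+\rho b)>0\}-\mathbf 1\{yu>0\}\Big]=D_y-K_y*D_y. \tag{8}$$
By (6), convolution with $K_y$ preserves moments of order less than $k$. So the function in (8) integrates to zero against every polynomial in $u$ of degree less than $k$. It vanishes for $|u|>2/k$.

Next we bound $\psi$. Put $I(\sigma)=K(u-\sigma)\exp\big(\frac{u^2-\sigma^2}2-t(u-\sigma)\big)$. Then
$$\frac{(K_1*D_1)(u)}{\varphi(u-t)}=\int_{-\rho b}^0I(\sigma)\,d\sigma+a\int_{-\rho b}^{1/k}T(\sigma)I(\sigma)\,d\sigma,$$
and the term for $y=-1$ is symmetric. For $|t|\le k+1$ and $|u|,|\sigma|\le2/k$, the function $I$ and its partial derivatives up to order two are at most $k^C$ in absolute value. A derivative in $b$ produces a factor $\rho$. Two derivatives in $b$ involve $T'$ but not $T''$. Therefore, for $|t|\le k+1$ and $|b|\le k$,
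$$|\psi|,\ \|\nabla\psi\|,\ \|\nabla^2\psi\|\le k^C(a+\rho),\qquad|\partial_b\psi|\le k^C\rho. \tag{9}$$
Also, $\psi=0$ unless $s_0/2<|u|\le2/k$.

**Step 3: nesting the levels.** Define linear forms in $z$ by
$$t_1=0,\qquad u_j=t_j+z_j,\qquad t_{j+1}=u_j/\rho_j.$$
Then $\theta_{j-1}u_j=\sum_{i\le j}\theta_{i-1}z_i$, and $u_{j+1}$ has the sign of $u_j+\rho_jz_{j+1}$.

Let $g_j=g(t_j,u_j,z_{j+1})$, with parameters $(\rho_j,a_j)$. It vanishes unless $|u_j|\le2/k$. In that case $|z_j|\le k$ implies $|t_j|\le k+1$, so (9) applies. Thus $|g_j|\le k^C(a_j+\rho_j)\le1/(20k)$ whenever $|z_j|,|z_{j+1}|\le k$. Put
$$W_j=\prod_{i<j}(1+g_i),\qquad\Gamma_j=W_j\mathbf 1\{yu_j>0\}\qquad(1\le j\le r+1).$$
These involve only the coordinates $z_1,\dots,z_j$. When those lie in $[-k,k]$, we have $0.9\le W_j\le1.1$. For $j\le r$, define
$$\Delta_j=(\Gamma_{j+1}-\Gamma_j)\,\mathbf 1\{|t_j|\le k-1\}\,\mathbf 1\{|z_i|\le k\text{ for all }i\le j+1\}.$$

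We check the orthogonality in item 2. Fix all arguments other than $z_j$. We may assume that they satisfy the restrictions in the two indicators. The difference $\Gamma_{j+1}-\Gamma_j$ is $W_j$ times the bracket in (8). That bracket vanishes unless $|z_j+t_j|\le2/k$, so the restriction $|z_j|\le k$ has no effect.

The only factor of $W_j$ that could involve $z_j$ is $1+g_{j-1}$, through its $\psi$ term. But $|u_{j-1}|=\rho_{j-1}|t_j|\le s_0/4$, so that term is zero. Hence $W_j$ is constant in $z_j$, and (8) gives the orthogonality.

Let $B'=[-(k-2),k-2]^{r+1}$. Its complement has Gaussian measure at most $e^{-k^2/3}$. On $B'$, the inequality $|t_j|>k-1$ forces $|u_j|>1$, and then $\Gamma_{j+1}=\Gamma_j$. So
$$\Gamma_j=\Gamma_1+\sum_{i<j}\Delta_i\quad\text{on }B'. \tag{10}$$
The right side is $O(k)$ everywhere. After summing over $y$, it has the same moments of degree less than $k$ as $\mathcal N$.

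**Step 4: normalization and isotropy.** Consider the functional
$$Q\mapsto\mathbb E_{\mathcal N}[Q]-\mathbb E_{\mathcal N}[W_{r+1}\mathbf 1_BQ]$$
on polynomials of degree at most two. By (10) and Cauchy–Schwarz, it is bounded by $Cke^{-k^2/6}\|Q\|_2$. Gaussian hypercontractivity gives $\|Q\|_4\le3\|Q\|_2$, and so $\mathbb E_{\mathcal N}[W_{r+1}\mathbf 1_BQ^2]\ge\|Q\|_2^2/2$.

The functional therefore equals $Q\mapsto\mathbb E_{\mathcal N}[W_{r+1}\mathbf 1_B\,qQ]$ for a polynomial $q$ of degree at most two with $\|q\|_2\le Cke^{-k^2/6}$. In particular, $|q|$ and $\|\nabla^2q\|$ are at most $e^{-k^2/8}$ on $B$. Define
$$F=(1+q)\,W_{r+1}\,\mathbf 1_B.$$
Its moments of degree at most two are exactly those of $\mathcal N$. This proves item 1.

Let $p_j$ be $\Gamma_j\mathbf 1\{|z_i|\le k\text{ for all }i\le j\}$, normalized to have mass one. By (10), the normalizing constant is $1+O(ke^{-k^2/3})$. On $B'$ we have $\Gamma_{r+1}-\Gamma_j=\sum_{i\ge j}\Delta_i$, and off $B'$ the functions $p$, $p_j$ and $\sum_{i\ge j}\Delta_i$ are $O(k)$. Item 2 follows.

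**Step 5: divergences.** Let $F_0(z)=1+g(0,z_1,0)$, with parameters $(\rho_1,a_1)$. It lies in $[0.9,1.1]$, and it is a probability density by (8). On $B$, (9) gives
$$|F-F_0|\le k^C\rho_1+k^C\sum_{j=2}^r(a_j+\rho_j)\mathbf 1\{|u_j|\le1\}+2|q|.$$
Under $\mathcal N$, the variable $\theta_{j-1}u_j$ is Gaussian with variance at least one. So $\mathcal N(|u_j|\le1)\le\theta_{j-1}$. Squaring, applying Cauchy–Schwarz to the $r+1$ terms and adding the contribution from outside $B$ gives the first bound in item 3. The second is proved in the same way, with $k^C(a_1+\rho_1)$ as the first term.

**Step 6: log-concavity.** The set $B$ is convex. On it, the logarithm of the Lebesgue density is, up to a constant,
$$-\tfrac12\|z\|^2+\log(1+q)+\sum_{j\le r}\log(1+g_j). \tag{11}$$
Fix a unit direction, and use dots for derivatives along it. We have
$$\dot t_1=0,\qquad\dot u_j=\rho_j\dot t_{j+1},\qquad\dot u_j^2\le2+2\dot t_j^2.$$
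The second derivative of $\log(1+g_j)$ is at most $\ddot g_j/(1+g_j)$. By (7) and (9), this is at most
$$-\frac{a_j\rho_j}{12k}\,\dot t_{j+1}^2\,\mathbf 1\{|u_j|\le2k\rho_j\}+k^C(a_j+\rho_j)(1+\dot t_j^2)\,\mathbf 1\{|u_j|\le2/k\}.$$

On $B$, the condition $|u_{j+1}|\le2/k$ implies $|u_j|=\rho_j|t_{j+1}|\le2k\rho_j$. So wherever level $j+1$ contributes a positive multiple of $\dot t_{j+1}^2$, level $j$ contributes a negative multiple. The negative one dominates, because $M(a_{j+1}+\rho_{j+1})\le a_j\rho_j$.

The remaining positive terms, including the one from $q$, total at most $2rk^C/M+2e^{-k^2/8}<1/2$. The Gaussian term contributes $-1$. Hence (11) is concave, which proves item 4. ∎

### A.6 Proof of Lemma 6

Suppose that $\alpha\le\theta_r/40$, and draw the frame $V$ uniformly at random. We show that the protocol succeeds with probability less than $2/3$. We use the standard bound $\Pr[\langle v,v'\rangle\ge1/2]\le e^{-D/8}$, for a fixed unit $v'$ and a uniform unit $v$ in $\mathbb R^D$.

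**Step 1: bounded likelihoods.** For each randomizer, let $\pi$ be its output law on one fixed input. For any other input, discard the part of the output law that is singular to $\pi$, and clip the density to $[1/e,e]$. By privacy, this removes mass at most $\delta$ and adds mass at most $\delta$. Restore total mass one by moving values toward $1$.

The output law changes by at most $2\delta$ in total variation. So, at a cost of $2nr\delta\le0.02$ in success probability, we may assume that each message $\omega$ has a density $\ell_\omega(x,y)\in[1/e,e]$ with respect to $\pi$.

Given $V$ and the history before round $j$, the users' examples are independent. The posterior of one user is proportional to $L\cdot\mathcal P_V$, where $L$ is the product of the densities of her earlier messages. Put $b_\omega=L\ell_\omega$. Both $L$ and $b_\omega$ take values in $[e^{-r},e^r]$. Her next message has $\pi$-density
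$$\langle p,b_\omega\rangle/\langle p,L\rangle.$$
Here inner products are in $L^2(\mathcal N\times\text{counting})$ on $\mathbb R^d\times\{\pm1\}$, and functions of $z$ are evaluated at $V^\top x$.

**Step 2: two comparison experiments.** In the *simulated* experiment, each message of round $j$ is drawn from this formula with $p_j$ in place of $p$. The *reference* experiment does the same, and also draws the public sample from $F_0(V^\top x)$. In the public-first case it draws the public sample from $\mathcal N$ instead.

The two experiments differ only in the law of the public sample given $V$. Since Kullback–Leibler divergence is at most $\chi^2$ divergence,
$$\mathrm{KL}(\text{simulated}\,\|\,\text{reference})\le d/1000. \tag{12}$$
In the reference experiment, the randomizers of round $j$ and the functions $L$ depend on $V$ only through $v_1,\dots,v_{j-1}$. The final classifier depends on $V$ only through $v_1,\dots,v_r$.

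**Step 3: exceptional directions.** For a given user, a round $j$ and an index $i$ with $j\le i\le r$, call $v_i$ *exceptional* if
$$\int\langle\Delta_i,b_\omega\rangle^2\,d\pi(\omega)>32e^{2r}2^{-k}.$$

In the reference experiment, condition on the user's current randomizer, on $L$, and on all frame vectors except $v_i$. Then $v_i$ is uniform on the unit sphere of a subspace of dimension $d-r$. Write $\Delta^v$ for $\Delta_i$ when $v_i=v$.

By item 2 of Lemma 5, the expansion of $\Delta_i$ in orthonormal Hermite polynomials of $z_i$ starts at degree $k$. Let $c_s$ be its coefficients, which are functions of the other arguments. Then
$$\langle\Delta^v,\Delta^{v'}\rangle=\sum_{s\ge k}\|c_s\|_2^2\,\langle v,v'\rangle^s,\qquad\sum_s\|c_s\|_2^2\le8.$$

Suppose $2^k$ unit vectors have pairwise inner products at most $1/2$ in absolute value. The Gram matrix of the corresponding functions $\Delta^v$ then has norm at most $16$. So for every $\omega$,
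$$\sum_v\langle\Delta^v,b_\omega\rangle^2\le16\|b_\omega\|_2^2\le32e^{2r},$$
and these vectors cannot all be exceptional.

By taking a maximal such family of exceptional vectors, we cover all exceptional vectors by fewer than $2^k$ sets of the form $\{v:|\langle v,v'\rangle|>1/2\}$. The reference probability that any exceptional event occurs is therefore at most
$$nr^2\,2^{k+1}e^{-(d-r)/8}\le e^{-d/20}.$$

**Step 4: success is rare in the reference experiment.** Condition on $v_1,\dots,v_r$ and the output $h$. The vector $v_{r+1}$ is still uniform. Since $F\ge1/2$ on $B$, success implies
$$\mathcal N(h\ne f_{w_V})\le2\alpha+\kappa\le3\alpha.$$
Suppose two values $v,v'$ of $v_{r+1}$ both lead to success. The Gaussian distance between two halfspaces is their angle divided by $\pi$, so the two targets make an angle of at most $6\pi\alpha$. That angle is at least $\theta_r\|v-v'\|/2$. Hence $\|v-v'\|\le1$, that is, $\langle v,v'\rangle\ge1/2$. So success has probability at most $e^{-(d-r)/8}$.

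Let $E$ be the event that the learner succeeds or some exceptional event occurs. Its reference probability is at most $e^{-d/25}$. By (12) and data processing, its probability in the simulated experiment is at most
$$\frac{d/1000+\log2}{d/25}\le0.1.$$

**Step 5: coupling with the real experiment.** Run the real and simulated experiments with the same frame, public sample and server coins. Suppose that their histories agree before round $j$ and that no exceptional event occurs in that round. The two laws of a user's message then differ in total variation by at most
$$e^r\int|\langle p-p_j,b_\omega\rangle|\,d\pi(\omega)\le e^{2r}\big(6r\,2^{-k/2}+\kappa\big)\le\frac1{100nr}.$$
The first inequality uses item 2 of Lemma 5, and the second uses the choice of $k$.

Couple the at most $nr$ messages round by round. The real success probability is then at most $0.1+0.01+0.02<2/3$, a contradiction. ∎
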